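# On the Popov–Belevitch–Hautus tests and the Jordan form of sparse random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Popov–Belevitch–Hautus (PBH) tests for output controllability and functional observability depend on the Jordan form of the system matrix. For sparse networks, this dependence is usually avoided by assuming generic edge weights. Here, we determine the Jordan form, up to $o(n)$ dimensions, of the directed Erdős–Rényi network with $n$ nodes, fixed mean degree $c>1$, and all weights equal to one. It consists of $\kappa(c)n$ simple nonzero eigenvalues, where $\kappa(c)>0$, and of nilpotent blocks with a limiting size distribution. A single driver controls all but $o(n)$ nonzero modes, for all but $o(n)$ choices of the driver among the nodes that reach the giant strongly connected component. Once such a driver is present, a PBH matrix of bounded depth at the eigenvalue zero gives the output controllability rank within $\varepsilon n$, simultaneously for all targets. For driver and target nodes, this rank also agrees within $\varepsilon n$ with its generic value and with the Murota–Poljak linking number. Dual results hold for functional observability.

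**Keywords:** output controllability; functional observability; Hautus lemma; Jordan form; sparse random matrices.

## 1. Introduction

Output controllability and functional observability describe when a target $z=Fx$ of the system $\dot x=Ax+Bu$, $y=Cx$, can be steered and reconstructed. Both are decided by ranks involving the controllability and observability matrices. Montanari, Duan and Motter (2025) examined the corresponding PBH tests, with large networks in mind, and showed that their validity depends on the Jordan form of $A$. Fernando (2026) gave conditions for arbitrary systems in terms of generalized eigenspaces. To know what these tests say about a large network, one therefore needs its Jordan form and the zeros of its eigenvectors.

Network control has mostly avoided this question by taking the edge weights to be generic. This leads to graph-theoretic criteria for the full state (Liu, Slotine and Barabási, 2011) and to graph-theoretic bounds for targets (Murota and Poljak, 1990; Gao et al., 2014). When the weights are equal, these results give only upper bounds on the ranks. The multiplicity theorem of Yuan et al. (2013) counts the inputs needed for the full state, but does not say how much a given driver controls.

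For dense random networks with equal weights, the question is settled. Their spectrum is simple, and one input suffices to control them (Tao and Vu, 2017; O'Rourke and Touri, 2016; Luh and O'Rourke, 2021). For undirected networks, simplicity is known down to polylogarithmic mean degree (Lopatto and Luh, 2021). At bounded mean degree, the rank of $A$ is well understood (Bordenave, Lelarge and Salez, 2011; Glasgow et al., 2023), and the eigenvalue distribution converges (Sah, Sahasrabudhe and Sawhney, 2023). Such results leave open even the possibility that every eigenvalue is double. To our knowledge, the rank of the controllability matrix of a single driver has not been determined in this regime.

In this paper, we solve these problems to leading order for the directed Erdős–Rényi network with unit weights and any fixed mean degree $c>1$. We show that a typical node upstream of the giant component passes the PBH test at almost all nonzero modes (Section 3), and that almost all nonzero eigenvalues are simple (Section 4). When such a node is among the drivers, the only macroscopic obstruction to output controllability is formed by short Jordan chains at zero, and the generic theory is asymptotically exact although no weight is generic (Section 5). Functional observability follows by duality (Section 6). The rank estimates have an error $\varepsilon n$, with $\varepsilon>0$ arbitrary, so they do not decide whether a particular matrix has exactly full rank.

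## 2. Preliminaries

We write $\mathcal C=\mathcal C(A,B)=[B\;AB\;\cdots\;A^{n-1}B]$ and $\mathcal O=\mathcal C(A^{\mathsf T},C^{\mathsf T})^{\mathsf T}$. The triple $(A,B;F)$ is output controllable if and only if $\operatorname{rank}(F\mathcal C)=\operatorname{rank}F$. The triple $(C,A;F)$ is functionally observable if and only if $\operatorname{row}F\subseteq\operatorname{row}\mathcal O$.

Fix $c>1$. The entries of $A\in\{0,1\}^{n\times n}$ are independent and equal to one with probability $c/n$, and $A_{vu}=1$ represents the edge $u\to v$. Let $\chi(z)=\det(zI-A)$, let $\operatorname{alg}(\lambda)$ be the algebraic multiplicity of $\lambda$, and let $n_*=\operatorname{rank}A^n$ be the number of nonzero eigenvalues, counted with multiplicity.

An event holds *with high probability* (w.h.p.) if its probability tends to one. A random quantity is $o(n)$ if its ratio to $n$ tends to zero in probability. The *girth* of a square matrix is the length of the shortest cycle in its graph when orientations are ignored. Loops and pairs of opposite edges count as cycles.

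Let $Z_j$ be the size of generation $j$ of a Poisson$(c)$ branching process, and let $\theta\in(0,1)$ be its survival probability. We use the following known facts.

**(P1)** The largest strongly connected component $\mathcal G$ has $\theta^2n+o(n)$ nodes. The set $V_{\rm in}$ of nodes that reach $\mathcal G$ and the set $V_{\rm out}$ of nodes reached from $\mathcal G$ each have $\theta n+o(n)$ nodes (Karp, 1990).

**(P2)** The frequencies of neighborhoods of fixed radius converge in probability to those of the tree with independent Poisson$(c)$ numbers of incoming and outgoing branches. Since $\mathbb P(Z_j>0)\downarrow\theta$, this and (P1) show that $\theta n+o(n)$ nodes have arbitrarily long incoming walks, and likewise for outgoing walks. They also show that the set $\mathcal R$ of pairs $(u,v)$ such that $v$ reaches $u$ has $\theta^2n^2+o(n^2)$ elements.

**(P3)** For each $\eta>0$ there is $D\ge2$ with the following property. For each $L$, w.h.p. the deletion of at most $\eta n$ edges leaves a matrix $A^\circ$ with degrees at most $D$ and girth greater than $L$.

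**(P4)** Let $\sigma_i(z)$ be the singular values of $zI-A$. For almost every $z\in\mathbb C$ and every $\varepsilon>0$, there is $s\in(0,1/2)$ such that
$$\limsup_{n\to\infty}\ \mathbb P\Big(\sum_{i:\,\sigma_i(z)<s}\log\frac1{\sigma_i(z)}>\varepsilon n\Big)\le\varepsilon .$$

Fact (P4) is the uniform integrability estimate by which Sah, Sahasrabudhe and Sawhney (2023) prove that the eigenvalue distribution converges. It enters our proofs only through Lemma 3.

For $0<s<1$, put $\mathcal L_s(M)=\frac12\log\det(s^2I+M^*M)$.

**Lemma 1.** *Given $K\ge1$, $s$ and $\varepsilon>0$, there is $L$ such that every $m\times m$ matrix $Q$ with $\|Q\|\le K$ and girth greater than $L$ satisfies:*

1. *$|\mathcal L_s(zI-Q)-\mathcal L_s(z'I-Q)|\le\varepsilon m$ whenever $|z|=|z'|\le K$;*
2. *$\dim\ker(\lambda I-Q)\le\varepsilon m$ whenever $|\lambda|\ge1/K$.*

**Proof.** Approximate $\frac12\log(s^2+t)$ within $\varepsilon/2$ on $[0,4K^2]$ by a polynomial of degree $d$, and take $L\ge2d$. For $j\le d$, the trace of $((zI-Q)^*(zI-Q))^j$ is a sum over closed walks of length at most $2d$. Each such walk lies in a tree, so it crosses every edge equally often in both directions. The corresponding term therefore contains $z$ and $\bar z$ to equal powers. This proves statement 1.

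For statement 2 we may assume $|\lambda|\le K$. By Jensen's formula, the mean of $\log|\det(zI-Q)|$ over $|z|=|\lambda|$ is at least $-m\log K$. Statement 1, with a parameter $s'$ and error $m$, gives
$$-m\log K-m\le\mathcal L_{s'}(\lambda I-Q)\le\dim\ker(\lambda I-Q)\log s'+m\log 3K .$$
It remains to choose $s'$ small. ∎

**Lemma 2.** *For each $\beta\in(0,1)$, w.h.p. every nonzero eigenvalue of every principal submatrix of $A$ has geometric multiplicity at most $\beta n$.*

**Proof.** Apply (P3) with $\eta=\beta/2$. Let $Q$ be a principal submatrix of $A^\circ$, padded with zeros to order $n$. It suffices to exclude a nonzero eigenvalue $\lambda$ of $Q$ with geometric multiplicity above $\beta n/2$. The nonzero eigenvalues of $Q$ have modulus at most $D$, and their product is a nonzero integer. Hence $|\lambda|\ge D^{-2/\beta}$, which contradicts Lemma 1 when $L$ is large. ∎

**Lemma 3.** *For each $k$, $n^{-1}\operatorname{rank}A^k$ converges in probability to a constant $\rho_k$. With $\kappa=\lim_k\rho_k$, we have $n_*=\kappa n+o(n)$. Moreover, $\operatorname{alg}(\lambda)=o(n)$ for each fixed $\lambda\ne0$.*

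**Proof.** The first assertion follows from the argument of Lück (1994). Let $A_D$ result from deleting all edges at nodes of degree above $D$. By (P2), the moments of the eigenvalue distribution of $(A_D^k)^{\mathsf T}A_D^k$ converge. The nonzero eigenvalues are at most $D^{2k}$ and have product at least one, so at most $2kn\log D/\log(1/\delta)$ of them lie in $(0,\delta)$. Thus the mass at zero converges too. Deleting an edge changes $\operatorname{rank}A^k$ by at most $k$, so we may let $D\to\infty$.

Now fix $z\neq0$ for which (P4) holds, $\varepsilon<1/2$, and the corresponding $s$. With probability at least $1-\varepsilon-o(1)$, we have $\log|\chi(z)|\ge\mathcal L_s(zI-A)-n$. The function $\frac12\log(s^2+\sigma^2)$ is $(2s)^{-1}$-Lipschitz in $\sigma$. By Mirsky's inequality, deleting an edge thus changes $\mathcal L_s$ by at most $(2s)^{-1}$. Hence (P3) and Lemma 1 show that w.h.p. $\mathcal L_s(zI-A)\ge\bar{\mathcal L}-n$, where $\bar{\mathcal L}$ is the mean of $\mathcal L_s(\zeta I-A)$ over $|\zeta|=|z|$.

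The moduli of the eigenvalues sum to at most the number of edges, which is w.h.p. at most $2cn$. With probability at least $1-\varepsilon-o(1)$, we therefore have, for all $\lambda$,
$$\bar{\mathcal L}-2n\le\log|\chi(z)|\le\operatorname{alg}(\lambda)\log|z-\lambda|+(|z|+2c)n.\tag{1}$$
Jensen's formula gives $\bar{\mathcal L}\ge n\log|z|$. Taking $z$ close to a fixed $\lambda\ne0$ proves that $\operatorname{alg}(\lambda)=o(n)$.

Finally, let $\lambda=0$ and $|z|<1$. Let $b\le n/k$ be the number of nilpotent Jordan blocks of size greater than $k$. By the Smith form, some minor $\Delta(\zeta)$ of order $n-b$ of $\zeta I-A$ vanishes at zero to an order equal to the total size of the other nilpotent blocks. This size is at most $n-\operatorname{rank}A^k$.

A minor of order $n-b$ is bounded by the product of the $n-b$ largest singular values, so $\mathcal L_s(\zeta I-A)\ge\log|\Delta(\zeta)|+b\log s$. Since $\Delta$ has integer coefficients, Jensen's formula yields
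$$\bar{\mathcal L}\ge(n-\operatorname{rank}A^k)\log|z|+(n/k)\log s .$$
Substituting this and $\operatorname{alg}(0)=n-n_*$ into (1), we obtain
$$0\le\frac{\operatorname{rank}A^k-n_*}{n}\le\frac{2c+3+k^{-1}\log(1/s)}{\log(1/|z|)} .$$
Choose $z$ small, then $s$, and then $k$ large. ∎

**Example 4.** Take two identical copies of a sample of the network and feed corresponding nodes by the same inputs. The resulting network has the same neighborhood frequencies and the same eigenvalue distribution as one copy. Yet no eigenvalue is simple, and the difference between the two states is uncontrollable. The results below thus require information that neither the local limit nor the limiting spectrum contains. △

## 3. PBH test at the nonzero eigenvalues

A sensor at node $u$ passes the PBH test at $\lambda$ when no right eigenvector for $\lambda$ vanishes at $u$. For a driver, the same holds with left eigenvectors. We must therefore control both the zeros of the eigenvectors and the multiplicities.

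**Definition 5.** An eigenvalue $\lambda\ne0$ is *$\varepsilon$-regular* if each of its right and left eigenvectors has at least $(\theta-\varepsilon)n$ nonzero entries and takes no nonzero value more than $\varepsilon n$ times.

Let $\xi$ be an independent copy of a row of $A$. For $x\in\mathbb C^n$, let $\mu_x$ be the empirical distribution of the entries of $x$, and let $\nu_x$ be the law of $\xi x$. For a set of nodes $U$, a finite set $\Sigma\subset\mathbb C$, and $n\ge2c$,
$$\mathbb P(\operatorname{supp}\xi\cap U\ne\emptyset,\ \xi x\in\Sigma)\le\frac{2c}{n}\max_{y\in\mathbb C}\#\{u\in U:x_u+y\in\Sigma\}.\tag{2}$$
To see this, sum the inequality $\mathbb P(\xi_u=1,\ \xi x\in\Sigma)\le(2c/n)\,\mathbb P(\xi x+x_u\in\Sigma)$ over $u\in U$.

The following lemma is the main step. Although an eigenvector depends on all rows of $A$, it repeats its values no more often than independent rows would produce them.

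**Lemma 6.** *For each $\eta\in(0,1)$, w.h.p. all $\lambda\ne0$ and $x$ with $Ax=\lambda x$ satisfy*
$$\mu_x(t)\le\nu_x(\lambda t)+\eta\qquad\text{for all }t\in\mathbb C.\tag{3}$$

**Proof.** Put $\alpha=\eta^2/100$, $q_0=\lceil1/\eta\rceil$ and $q_{\max}=q_02^{\lceil2c/\alpha\rceil}$. Given a partition $V_0,\dots,V_q$ of the nodes, with empty parts allowed, the *profile* of a row is the vector $(d_0,\dots,d_q)$ that counts its ones in each part. A *scheme* consists of:

- such a partition, with $q\le q_{\max}$;
- a set $\mathcal P$ of profiles with $d_0=0$ and $\sum_i d_i\le c/\alpha$;
- positive integer multiples $w_1,\dots,w_q$ of $\alpha/q$.

Write $m_i=|V_i|/n$, and let $w_0$ be the probability that the profile of $\xi$ is not in $\mathcal P$. We require of a scheme that
$$\sum_{i=0}^qw_i\le1+3\alpha,\qquad m_i\ge w_i+\eta/2\ \text{ for some }i\ge1.\tag{4}$$
Let $\beta>0$ be a constant to be chosen. A scheme is *realized* if the following two conditions hold.

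(a) No row of $A$ indexed by $V_0$ has its profile in $\mathcal P$.

(b) There are $\lambda\ne0$ and $x$, constant on each of $V_1,\dots,V_q$, such that $Ax=\lambda x$, $\dim\ker(\lambda I-A[V_0,V_0])\le\beta n$, and $\nu_x(\lambda x_v)\le w_i$ for all $v\in V_i$, $i\ge1$.

*Step 1: a violation of (3) realizes a scheme.* Assume the conclusion of Lemma 2, and let $(\lambda,x)$ violate (3). List the values $t_1,t_2,\dots$ of $x$ by decreasing frequency, and continue the list with distinct unused values. The violating value is among the first $q_0$. Considering $q=q_0,2q_0,4q_0,\dots$, we find $q_0\le q\le q_{\max}$ with
$$\mu_x(\{t_{q+1},\dots,t_{2q}\})\le\alpha/(2c).$$

Let $V_i=\{v:x_v=t_i\}$ for $1\le i\le q$, let $V_0$ contain the other nodes, and put $\Sigma=\{\lambda t_1,\dots,\lambda t_q\}$. Let $\mathcal P$ consist of the profiles with $d_0=0$, $\sum_i d_i\le c/\alpha$ and $\sum_{i\ge1} d_it_i\in\Sigma$. For $i\ge1$, let $w_i$ be the least multiple of $\alpha/q$ exceeding $\nu_x(\lambda t_i)$. Then (a), (b) and the second condition in (4) hold. Also,
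$$\sum_{i=0}^qw_i\le1+\alpha+\mathbb P(\xi x\in\Sigma,\ \text{the profile of }\xi\text{ is not in }\mathcal P).$$
In the last event, either $\xi$ has more than $c/\alpha$ ones, or its support meets $V_0$ and $\xi x\in\Sigma$. Each alternative has probability at most $\alpha$, by Markov's inequality and by (2), respectively. This proves (4).

*Step 2: the probability of realizing a fixed scheme.* We claim that, for $\beta$ small and $n$ large, this probability is at most
$$e^{\alpha n}\prod_{i=0}^qw_i^{|V_i|}.\tag{5}$$

Expose the rows in $V_0$ first. Condition (a) has probability $w_0^{|V_0|}$. Then expose the remaining rows $v_1,\dots,v_N$ in a fixed order, and let $i(j)$ be the part containing $v_j$. On the space of vectors that are constant on each of $V_1,\dots,V_q$, consider the linear system
$$E_j(z):\qquad (zx-Ax)_v=0\quad\text{for }v\in V_0\cup\{v_1,\dots,v_j\}.$$
Let $r_j(z)$ be its rank and $r_j=\max_zr_j(z)$. The set $Y_j=\{z:r_j(z)<r_j\}$ consists of roots of a nonzero minor, so it has at most $n$ elements. Order it lexicographically.

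Suppose $(\lambda,x)$ satisfies (b). The solution space of $E_0(\lambda)$ has dimension at most $q+\beta n$, so $r_j(\lambda)>r_{j-1}(\lambda)$ for at most $q+\beta n$ indices $j$. Let $\tau$ be the first $j\ge0$ with $\lambda\in Y_j$, and let $h$ be the position of $\lambda$ in $Y_\tau$. If there is no such $j$, put $\tau=N+1$ and $h=1$. Let $J\subseteq\{1,\dots,N\}$ contain the indices at which $r_j(\lambda)$ increases, and also $\tau$ if it lies in this range.

Fix $(\tau,h,J)$. For each $j\notin J$, the following event $I_j$ must occur.

- If $j<\tau$: we have $r_j=r_{j-1}$, and for some $\lambda'\notin Y_{j-1}$ the system $E_{j-1}(\lambda')$ has a solution $x'$ with $\nu_{x'}(\lambda'x'_{v_j})\le w_{i(j)}$.
- If $j>\tau$: the $h$th element $\lambda'$ of $Y_\tau$ satisfies $r_j(\lambda')=r_{j-1}(\lambda')$, and $E_{j-1}(\lambda')$ has such a solution $x'$.

In both cases, the rows exposed before step $j$ determine the available pairs $(\lambda',x')$. If there are none, $I_j$ is impossible. Otherwise choose one before exposing row $v_j$. The event $I_j$ forces $r_j(\lambda')=r_{j-1}(\lambda')$, in the first case because
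$$r_j(\lambda')\le r_j=r_{j-1}=r_{j-1}(\lambda').$$
Hence $x'$ must satisfy the new equation $(Ax')_{v_j}=\lambda'x'_{v_j}$, which has conditional probability at most $w_{i(j)}$.

Since $w_i\ge\alpha/q$ for $i\ge1$, the probability of (a) and all the events $I_j$ is at most $(q/\alpha)^{|J|}\prod_iw_i^{|V_i|}$. There are at most $n(n+2)\sum_{l\le q+\beta n+1}\binom nl$ triples $(\tau,h,J)$. As $q\le q_{\max}$, a sufficiently small $\beta=\beta(\eta,c)$ gives (5).

*Step 3: summation over schemes.* There are at most $\prod_im_i^{-m_in}$ partitions with given part sizes. The inequality $\log t\le2(\sqrt t-1)$ and (4) give
$$\sum_im_i\log\frac{w_i}{m_i}\le\sum_iw_i-1-\sum_i(\sqrt{m_i}-\sqrt{w_i})^2\le3\alpha-\frac{\eta^2}{16}.$$
The number of choices of $q$, the part sizes, $\mathcal P$ and $w_1,\dots,w_q$ is polynomial in $n$, and these data determine $w_0$. Since $4\alpha<\eta^2/16$, the sum of (5) over all schemes tends to zero. ∎

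**Theorem 7 (Eigenvectors).** *For each $\varepsilon>0$, the nonzero eigenvalues that are not $\varepsilon$-regular have total algebraic multiplicity $o(n)$.*

**Proof.** Since $A^{\mathsf T}$ has the same law as $A$, it suffices to treat right eigenvectors. Let $Ax=\lambda x$ with $\lambda\ne0$, and let $S=\operatorname{supp}x$.

*Small supports.* Each node in $S$ has an in-neighbor in $S$, and no node outside $S$ has exactly one. For $l\le\gamma n$, the expected number of sets of size $l$ with these properties is at most
$$\Big(\frac{en}{l}\Big)^l\Big(\frac{cl}{n}\Big)^le^{-cl(1-\gamma)(1-c\gamma)}=\varrho^l,\qquad\varrho=ce^{1-c(1-\gamma)(1-c\gamma)}.$$
Fix $\gamma<e^{-c}/2$ so small that $\varrho<1$. With probability at least $1-\varrho^L/(1-\varrho)$, every such set of size at most $\gamma n$ has size at most $L$. In that case $\lambda$ is an eigenvalue of $A[S,S]$, so it lies in a finite set depending only on $L$. By Lemma 3, and since $L$ is arbitrary, the nonzero eigenvalues with an eigenvector of support at most $\gamma n$ have total algebraic multiplicity $o(n)$.

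*Large supports.* Let $|S|>\gamma n$. The vector $x$ vanishes at the $e^{-c}n+o(n)$ nodes without in-neighbors. Hence w.h.p. every atom of $\mu=\mu_x$ has mass at most $1-\gamma$.

Let $T\mu$ be the law of $\lambda^{-1}(X_1+\dots+X_{Z_1})$, where the $X_i$ are independent with law $\mu$. Lemma 6 and Poisson approximation give $\mu\le T\mu+2\eta$ pointwise. If two probability measures satisfy $\mu'\le\mu''+\delta$ pointwise, then replacing one convolution factor at a time gives $T\mu'\le T\mu''+c\delta$. Therefore
$$\mu\le T^j\mu+2\eta(1+c+\dots+c^{j-1}).$$

The measure $T^j\mu$ is the law of $\lambda^{-j}(X_1+\dots+X_{Z_j})$. By the Kolmogorov–Rogozin inequality, a sum of $l\ge1$ copies of $X_1$ has no atom larger than $C_0(\gamma l)^{-1/2}$, where $C_0$ is an absolute constant. (Apply it after a real projection that separates the values of $x$.) Thus
$$\mu(t)\le(1-\theta)\mathbf 1_{t=0}+C_0\gamma^{-1/2}\,\mathbb E\big[Z_j^{-1/2};\,Z_j>0\big]+2\eta jc^j .$$
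The expectation tends to zero, because $Z_j$ almost surely tends to $0$ or $\infty$. Choosing $j$ large and then $\eta$ small gives $\mu(0)\le1-\theta+\varepsilon$ and $\mu(t)\le\varepsilon$ for $t\ne0$, uniformly in $\lambda$ and $x$. ∎

Let $f_{uv}(z)=e_u^{\mathsf T}(zI-A)^{-1}e_v$ be the transfer function from $v$ to $u$. It is nonzero exactly when $(u,v)\in\mathcal R$. Let $N_{uv}\le n_*$ be the number of its nonzero poles, counted with multiplicity.

**Theorem 8 (Absence of cancellations).** *We have*
$$\mathbb E\sum_{(u,v)\in\mathcal R}(n_*-N_{uv})=o(n^3).$$

**Proof.** Fix $\varepsilon<\theta^2/5$. Let $h(\lambda)$ be the size of the largest Jordan block at $\lambda$. Let $\chi_v$ be the characteristic polynomial of $A$ with row and column $v$ removed. The greatest common divisor of the minors of order $n-1$ of $zI-A$ vanishes at $\lambda$ to order $\operatorname{alg}(\lambda)-h(\lambda)$. Hence
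$$\operatorname{alg}(\lambda)-h(\lambda)\le\operatorname{ord}_\lambda\chi_v\qquad\text{for every }v.\tag{6}$$

Let $K_v(\lambda)$ be the kernel of $\lambda I-A$ with row $v$ removed. Let $\mathcal E(v,\lambda)$ be the event that:

- $K_v(\lambda)$ contains a vector $x$ with $x_v\ne0$ that takes no nonzero value more than $\varepsilon n$ times; and
- row $v$ of $\lambda I-A$ annihilates $K_v(\lambda)$.

Condition on all rows other than $v$. They determine $\chi_v$ and, for each nonzero root $\lambda$, a choice of such a vector $x$ if one exists. The event then requires $(Ax)_v=\lambda x_v\ne0$. By (2) with $U=\operatorname{supp}x$, this has probability at most $2c\varepsilon$. Consequently,
$$\mathbb E\sum_v\sum_{\lambda\ne0}\operatorname{ord}_\lambda(\chi_v)\,\mathbf 1_{\mathcal E(v,\lambda)}\le2c\varepsilon n^2.\tag{7}$$

Now let $\lambda$ be $\varepsilon$-regular, with right and left eigenvectors $x$ and $y$. Both $\operatorname{supp}x$ and $\mathcal G$ lie among the $\theta n+o(n)$ nodes with arbitrarily long incoming walks. So $x$ vanishes on at most $\varepsilon n+o(n)$ nodes of $\mathcal G$, and the same holds for $y$. Thus w.h.p., for every such $\lambda$, at least $\theta^2n/2$ nodes satisfy $x_vy_v\ne0$. At these nodes, row $v$ of $\lambda I-A$ is a combination of the other rows, so $\mathcal E(v,\lambda)$ occurs. From (6), (7) and Theorem 7,
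$$\mathbb E\Big[n_*-\sum_{\lambda\ \varepsilon\text{-regular}}h(\lambda)\Big]\le\frac{4c\varepsilon}{\theta^2}\,n+o(n).\tag{8}$$

The resolvent has a pole of order $h(\lambda)$ at $\lambda$. Its leading coefficient $\Gamma\ne0$ satisfies $A\Gamma=\Gamma A=\lambda\Gamma$, so its nonzero columns and rows are eigenvectors. If $\lambda$ is $\varepsilon$-regular, then $\Gamma$ has at least $(\theta-\varepsilon)n$ nonzero rows, each with at least $(\theta-\varepsilon)n$ nonzero entries. It follows that
$$\sum_{(u,v)\in\mathcal R}N_{uv}\ge(\theta-\varepsilon)^2n^2\sum_{\lambda\ \varepsilon\text{-regular}}h(\lambda).$$
Combine this with (8) and $|\mathcal R|=\theta^2n^2+o(n^2)$, and let $\varepsilon\to0$. ∎

**Historical Remark 1.** Counting vectors by their empirical distribution, as in Step 3 of Lemma 6, was used over finite fields by Mészáros (2020) and Huang (2021). Entropy arguments for eigenvectors of random regular graphs are due to Backhausz and Szegedy (2019). Testing a fresh row against a kernel vector is a classical device going back to Komlós. In Lemma 6, neither $\lambda$ nor the entries of $x$ lie in a prescribed finite set. Step 2 removes the need to enumerate them.

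## 4. Jordan form

Theorem 8 still allows Jordan blocks of size two or more at the nonzero eigenvalues. We exclude almost all of them by inserting a path of random length. For a nonzero rational function $f$ vanishing at infinity, let $b_\ell(f)$ be the sum of the multiplicities of the nonzero multiple roots of $f(z)-z^\ell$.

**Lemma 9.** *Let $m\ge2$ and $M=m(m^2-1)$. There is a constant $C_m$ such that, if $f$ has degree at most $n$, then*
$$\frac1M\sum_{\ell=1}^Mb_\ell(f)\le\frac{6n}{m}+C_m .$$

**Proof.** Divide $\{1,\dots,M\}$ into $m$ blocks of size $m^2-1$. For each block $I$, linear algebra over $\mathbb R(z)$ gives a nonzero real polynomial $P_I(z,X,Y)$, of degree less than $m$ in each of $X$ and $Y$, such that
$$P_I(z,z^\ell,\ell)\equiv0\qquad\text{for }\ell\in I.$$
These polynomials do not depend on $f$.

The identity fails for every $\ell\notin I$. Indeed, fix a real $z>1$ with $P_I(z,\cdot,\cdot)\ne0$. Then $\ell\mapsto P_I(z,z^\ell,\ell)$ is a nonzero combination of the $m^2$ functions $z^{i\ell}\ell^j$, $0\le i,j<m$. By the standard consequence of Rolle's theorem, it has at most $m^2-1$ real zeros.

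Put $\varphi=zf'/f$ and $\Psi_I=P_I(z,f,\varphi)$. Suppose $\zeta\ne0$ is a root of $f-z^\ell$ of multiplicity $e\ge2$. Then $\varphi-\ell=z(f/z^\ell)'/(f/z^\ell)$ vanishes at $\zeta$ to order $e-1$. In particular, $\zeta$ determines $\ell$, and $\Psi_I-P_I(z,z^\ell,\ell)$ vanishes at $\zeta$ to order at least $e-1\ge e/2$.

If $\Psi_I\not\equiv0$, clearing denominators shows that it has at most $3(m-1)n+O_m(1)$ zeros. Hence
$$\sum_{\ell\in I}b_\ell(f)\le6(m-1)n+O_m(1).$$
If this holds for every block, the lemma follows. Otherwise $\Psi_I\equiv0$ for some $I$. Then, for $\ell\notin I$, we have $b_\ell(f)\le2\deg P_I(z,z^\ell,\ell)=O_m(1)$. For $\ell\in I$ we have $b_\ell(f)\le n+M$, so the average is at most $n/m+O_m(1)$. ∎

**Theorem 10 (Jordan form).** *For every fixed $c>1$, with $\rho_0=1$, the following statements hold:*

1. *$A$ has $\kappa n+o(n)$ simple nonzero eigenvalues, and its other nonzero eigenvalues have total algebraic multiplicity $o(n)$;*
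2. *for each $k\ge1$, $A$ has $(\rho_{k-1}-2\rho_k+\rho_{k+1})n+o(n)$ nilpotent Jordan blocks of size $k$;*
3. *the nilpotent blocks of size greater than $2k$ have total size at most $2(\rho_k-\kappa)n+o(n)$, where $\rho_k-\kappa\to0$.*

**Proof.** Statements 2 and 3 follow from Lemma 3, because a nilpotent block of size $h$ contributes $\max(h-k,0)$ to $\operatorname{rank}A^k-n_*$. Let $b(A)$ be the total algebraic multiplicity of the nonzero eigenvalues that are not simple. It remains to prove that $\mathbb E\,b(A)=o(n)$.

Fix $\ell\ge1$. Choose nodes $u,v$ independently and uniformly. Then choose uniformly an ordered list of distinct isolated nodes $w_1,\dots,w_\ell$ other than $u,v$. Let $A_\ell$ result from adding the path
$$u\to w_1\to\dots\to w_\ell\to v.$$
If there are too few isolated nodes, which has probability $o(1)$, put $A_\ell=A$.

*The laws of $A_\ell$ and $A$ are at total variation distance $o(1)$.* Call a path on $\ell+2$ distinct nodes *bare* if no other edge touches its internal nodes. By (P2), all graphs $H$ outside a set of probability $o(1)$ have $(e^{-2c}+o(1))n$ isolated nodes and $(c^{\ell+1}e^{-2c\ell}+o(1))n$ bare paths. Any bare path of $H$ could be the inserted one. For these graphs,
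$$\frac{\mathbb P(A_\ell=H)}{\mathbb P(A=H)}\ge(1-o(1))\,c^{\ell+1}e^{-2c\ell}n\cdot\Big(\frac nc\Big)^{\ell+1}\cdot\frac1{n^2(e^{-2c}n)^\ell}=1-o(1).$$
This proves the claim, and hence $\mathbb E\,b(A_\ell)=\mathbb E\,b(A)+o(n)$.

*Effect on the spectrum.* Eliminating the internal nodes of the path gives
$$\det(zI-A_\ell)=\chi(z)\big(1-z^{-\ell}f_{uv}(z)\big).$$
If $(u,v)\notin\mathcal R$, the spectrum is unchanged. Otherwise the nonzero eigenvalues of $A_\ell$ are the nonzero roots of $f_{uv}-z^\ell$, together with the $n_*-N_{uv}$ nonzero roots of $\chi$ that remain after division by the denominator of $f_{uv}$. In this case
$$b(A_\ell)\le b_\ell(f_{uv})+2(n_*-N_{uv}).$$

Take expectations and average over $\ell\le M$. By (P2), Theorem 8 and Lemma 9,
$$\mathbb E\,b(A)\le(1-\theta^2)\,\mathbb E\,b(A)+6n/m+o(n).$$
Since $m$ is arbitrary, $\mathbb E\,b(A)=o(n)$. ∎

**Historical Remark 2.** Lemma 9 is a weak relative of the second main theorem for small functions (Yamanoi, 2004), and its proof uses the auxiliary polynomial method of Stepanov. Diagonalizability of randomly structured systems was studied by Zhang et al. (2026). Theorem 10 concerns unit weights and locates all but $o(n)$ dimensions of the nondiagonalizable part at the eigenvalue zero.

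## 5. PBH test for output controllability

Theorem 10 suggests testing the eigenvalue zero alone, but to a greater depth. Define
$$\mathcal C_k=[A^k\;\;B\;\;AB\;\cdots\;A^{k-1}B].$$
Up to the sign of its first block, $F\mathcal C_1$ is the generalized PBH matrix $F[\lambda I-A\;\;B]$ at $\lambda=0$.

**Definition 11.** Let $\mathcal D$ and $\mathcal T$ be sets of driver and target nodes. A *linking* is a family of walks from $\mathcal D$ to $\mathcal T$, timed to end simultaneously, in which no two walks occupy the same node at the same time. Walks of length zero are allowed. The largest size of a linking is denoted by $\Lambda(\mathcal D,\mathcal T)$.

We say that $B$ and $F$ *select* $\mathcal D$ and $\mathcal T$ if the columns of $B$ are the $e_v$, $v\in\mathcal D$, and the rows of $F$ are the $e_v^{\mathsf T}$, $v\in\mathcal T$. We write $\operatorname{grank}$ for the rank obtained when the nonzero entries of $A$ are replaced by independent indeterminates. Murota and Poljak (1990) proved that $\operatorname{grank}(F\mathcal C)\le\Lambda(\mathcal D,\mathcal T)$ for every network.

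**Theorem 12 (Output controllability).** *Fix $c>1$ and $\varepsilon>0$. There is $k$ such that w.h.p. some set $V'\subseteq V_{\rm in}$ with $|V_{\rm in}\setminus V'|\le\varepsilon n$ has the following properties, simultaneously for all $B$ whose column space contains $e_v$ for some $v\in V'$:*

1. *for every matrix $F$,*
$$0\le\operatorname{rank}(F\mathcal C_k)-\operatorname{rank}(F\mathcal C)\le\varepsilon n;$$
2. *if $B$ and $F$ select $\mathcal D$ and $\mathcal T$, then*
$$\Lambda(\mathcal D,\mathcal T)-\varepsilon n\le\operatorname{rank}(F\mathcal C)\le\operatorname{grank}(F\mathcal C)\le\Lambda(\mathcal D,\mathcal T).$$

**Proof.** *Statement 1.* Choose $k$ with $\rho_k-\kappa<\varepsilon/4$. Let $V'$ be the set of $v\in V_{\rm in}$ such that $N_{uv}\ge n_*-\varepsilon n/4$ for some $u$. Since $V_{\rm out}\times V_{\rm in}\subseteq\mathcal R$, Theorem 8 gives $|V_{\rm in}\setminus V'|=o(n)$.

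Let $e_v\in\operatorname{Im}B$ with $v\in V'$. The denominator of $f_{uv}$ divides the characteristic polynomial of $A$ on the invariant subspace $\operatorname{Im}\mathcal C$. The part of this subspace belonging to nonzero eigenvalues thus has dimension at least $n_*-\varepsilon n/4$, and it lies in $\operatorname{Im}A^k$. Moreover, $\operatorname{Im}\mathcal C_k=\operatorname{Im}A^k+\operatorname{Im}\mathcal C$. By Lemma 3, w.h.p.
$$\dim\big(\operatorname{Im}\mathcal C_k/\operatorname{Im}\mathcal C\big)\le\operatorname{rank}A^k-n_*+\varepsilon n/4\le\varepsilon n/2.\tag{9}$$
Applying $F$ proves statement 1, with error $\varepsilon n/2$.

*Statement 2.* Only the first inequality needs proof. Let $\Lambda_k$ be defined like $\Lambda$, except that walks have length at most $k$ and those of length $k$ may start anywhere. Truncating walks shows that $\Lambda\le\Lambda_k$. By (9), it suffices to prove that w.h.p., for all $\mathcal D$ and $\mathcal T$,
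$$\Lambda_k(\mathcal D,\mathcal T)\le\operatorname{rank}(F\mathcal C_k)+\varepsilon n/2.\tag{10}$$

Let $W$ be the coefficient matrix of the equations
$$x_t-Ax_{t-1}-Bu_t=0\quad(1\le t\le k),\qquad Fx_k=0,$$
in the unknowns $x_0,\dots,x_k,u_1,\dots,u_k$. Eliminating $x_1,\dots,x_k$ gives $\operatorname{rank}W=kn+\operatorname{rank}(F\mathcal C_k)$.

A family of $\Lambda_k$ walks ending at time $k$ gives a matching of size $kn+\Lambda_k$ between equations and unknowns that occur in them:

- If no walk occupies $v$ at time $t\ge1$, match equation $(t,v)$ with $x_t(v)$.
- If a walk arrives at $v$ from $v'$ at time $t$, match this equation with $x_{t-1}(v')$. If the walk starts at $v$ at time $t\ge1$, use $u_t(v)$ instead.
- If a walk ends at $v$, match the equation $x_k(v)=0$ with $x_k(v)$.

Replace $A$ by the matrix $A^\circ$ of (P3). This changes at most $k\eta n$ entries of $W$, so it changes the rank and the size of the matching by at most $k\eta n$ each. The bipartite graph of the new matrix has degrees at most $D+2$. Each of its cycles projects to a closed nonbacktracking walk in the graph of $A^\circ$, so its girth exceeds $L$.

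After permutations and changes of sign, the square submatrix on the remaining matched equations and unknowns is $I-Q$. Here $\|Q\|\le D+2$, the girth of $Q$ exceeds $L/2$, and its order is at most $(k+1)n$. By Lemma 1, its nullity is at most $\eta n$ when $L$ is large. Thus $\operatorname{rank}W\ge kn+\Lambda_k-(2k+1)\eta n$, which gives (10) for small $\eta$. ∎

In particular, suppose a target set is output controllable for generic weights from a driver set that meets $V'$. After removing at most $\varepsilon n$ targets, it is exactly output controllable for unit weights.

**Corollary 13 (Single driver).** *For each $\varepsilon>0$, w.h.p. all but $\varepsilon n$ nodes $v\in V_{\rm in}$ satisfy*
$$|\operatorname{rank}\mathcal C(A,e_v)-\kappa n|\le\varepsilon n .$$
*Moreover, $0<\kappa\le\theta^2$, and $\kappa=1-(2+o(1))e^{-c}$ as $c\to\infty$.*

**Proof.** For $B=e_v$ we have $\operatorname{rank}A^k\le\operatorname{rank}\mathcal C_k\le\operatorname{rank}A^k+k$, so the first assertion follows from (9). The number $n_*$ is at most the number of nodes on directed cycles, which is $\theta^2n+o(n)$ by (P1) and (P2).

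The proof of (10) applies to every fixed $k$ and $\varepsilon$, and allows $\mathcal D=\emptyset$. Hence a directed path with $l$ nodes implies $\operatorname{rank}A^k\ge l-k-o(n)$. For every $c>1$, there is w.h.p. a path of linear length (Ajtai, Komlós and Szemerédi, 1981), so $\kappa>0$. As $c\to\infty$, there is w.h.p. a cycle missing only $(2+o(1))e^{-c}n$ nodes (Krivelevich, Lubetzky and Sudakov, 2013). This matches the upper bound $\theta^2=1-(2+o(1))e^{-c}$. ∎

**Example 14.** The depth $k$ in Theorem 12 must grow as $\varepsilon\to0$. For fixed $k\ge1$, the network has a linear number of components that are directed paths with $k$ edges. Let $F$ select their last nodes, and let $B=e_v$ with $v\in V_{\rm in}$. Then $F\mathcal C=0$. However, $F\mathcal C_k$ has full row rank, and so does $F[\lambda I-A\;\;B]$ for every $\lambda$. △

## 6. Duality

For a matrix $M$ with $n$ columns, put
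$$\delta_F(M)=\operatorname{rank}\begin{bmatrix}M\\F\end{bmatrix}-\operatorname{rank}M .$$
The number $\delta_F(\mathcal O)$ counts the target directions that cannot be reconstructed. It vanishes exactly when $(C,A;F)$ is functionally observable. Let $\mathcal O_k$ be obtained by stacking $A^k,C,CA,\dots,CA^{k-1}$. The condition $\delta_F(\mathcal O_1)=0$ is the generalized PBH condition at $\lambda=0$.

**Theorem 15 (Functional observability).** *Fix $c>1$ and $\varepsilon>0$. There is $k$ such that w.h.p. some set $V''\subseteq V_{\rm out}$ with $|V_{\rm out}\setminus V''|\le\varepsilon n$ has the following properties, simultaneously for all $C$ whose row space contains $e_u^{\mathsf T}$ for some $u\in V''$:*

1. *$0\le\delta_F(\mathcal O)-\delta_F(\mathcal O_k)\le\varepsilon n$ for every $F$;*
2. *if $C$ and $F$ select sensor and target nodes, the values of $\delta_F(\mathcal O)$ for unit weights and for generic weights differ by at most $\varepsilon n$.*

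**Proof.** Apply Theorem 12 to $A^{\mathsf T}$ and $B=C^{\mathsf T}$. By (9), $\operatorname{row}\mathcal O$ has codimension at most $\varepsilon n$ in $\operatorname{row}\mathcal O_k$. Statement 1 follows because
$$\delta_F(M)=\operatorname{rank}F-\dim(\operatorname{row}F\cap\operatorname{row}M).$$

If $F$ selects $\mathcal T$ and $F'$ selects its complement, then
$$\delta_F(\mathcal O)=|\mathcal T|+\operatorname{rank}(F'\mathcal O^{\mathsf T})-\operatorname{rank}\mathcal O^{\mathsf T}.$$
Both ranks are output controllability ranks of the transposed network. By Theorem 12, each lies between its generic value minus $\varepsilon n$ and its generic value. This proves statement 2. ∎

## 7. Conclusion

In a directed Erdős–Rényi network of fixed mean degree $c>1$, making all weights equal costs only $o(n)$ controllable or observable dimensions, provided that one typical driver lies upstream, or one typical sensor downstream, of the giant component. Almost all nonzero modes are simple and accessible from that node. The Jordan blocks that invalidate the generalized PBH tests occur in linear number, but almost all are short and belong to the eigenvalue zero. A test of bounded depth at this eigenvalue therefore recovers the ranks to any fixed fraction of $n$. Since $\operatorname{Im}\mathcal C$ and $\operatorname{row}\mathcal O$ are unchanged when a multiple of $I$ is added to $A$, the same rank estimates apply to nodes with identical self-dynamics.

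Our results concern ranks and give no bound on control energy. They also leave open the true order of the error terms, whether the exceptional sets of drivers and sensors can be removed, and whether the same conclusions hold for other degree distributions.
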